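\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf Rigidity of the Second Euler--Lagrange Equation\\
on Uniform Time Scales for Analytic Potential Wells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an autonomous variational problem, the second Euler--Lagrange equation says that energy is conserved. On time scales the classical energy need not be conserved, and one may ask whether some corrected energy is. We consider $L(u,v)=\frac12|v|^2-V(u)$ on the time scales $h\Z$, with $V$ real analytic near a nondegenerate minimum in $\R^n$. Suppose that for every small $h$ there is a conserved quantity, holomorphic on a fixed complex neighborhood of the equilibrium, and that these quantities converge there uniformly to the classical energy as $h\to0$. We prove that $V$ is then quadratic. No other regularity in $h$ is assumed. For $n=1$ the same conclusion holds if, for every small $h$, a fixed neighborhood of the equilibrium lies in a disc continuously foliated by invariant circles around it.
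\end{abstract}

%-----------------------------------------

\section{INTRODUCTION}

The calculus on time scales \cite{BP} treats differential and difference equations in one language. Its variational branch \cite{Bohner} studies, in the autonomous case, the problem
\begin{equation}\label{problem}
I[q]=\int_a^b L(q^\sigma(t),q^\Delta(t))\,\Delta t\longrightarrow\min,
\qquad q(a)=q_a,\quad q(b)=q_b,
\end{equation}
on a closed set $\T\subset\R$. For $\T=\R$, smooth minimizers satisfy the second Euler--Lagrange equation: the energy $-L+\partial_vL\cdot\dot q$ is constant.

Bartosiewicz, Martins and Torres \cite{BMT} asserted that this remains true on every time scale. They used it to rederive the Noether theorem of \cite{BT}, and they reported Vinter's suggestion that such an equation should help in the asymptotic study of time discretization. The assertion was questioned in \cite{ACP,ACHP} (see also \cite{Torres}), and it is not correct as stated. For example, take $\T=\{0,1,2\}$, $L(u,v)=\frac12(v^2-u^2)$, $q(0)=0$ and $q(2)=1$. The minimizer has $q(1)=1$, and its energy takes the values $1$ and $\frac12$.

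This particular failure can be repaired. Let
\begin{equation}\label{lagr}
L(u,v)=\tfrac12|v|^2-V(u),\qquad H(q,p)=\tfrac12|p|^2+V(q).
\end{equation}
If $V$ is \emph{quadratic}, meaning a polynomial of degree at most two, then
\begin{equation}\label{quad}
H(q,q^\Delta)+\tfrac h2\,q^\Delta\cdot\nabla V(q)
\end{equation}
is constant along the extremals on $h\Z$. So the question behind \cite{BMT} survives. For which potentials does an exact second Euler--Lagrange equation hold on all fine uniform time scales, if the energy may be corrected separately on each of them?

We answer this near a nondegenerate minimum of an analytic potential. In any dimension, holomorphic conserved quantities that converge to $H$ on a fixed complex neighborhood exist for all small $h$ only if $V$ is quadratic (Theorem~\ref{thm1}). In one degree of freedom it is enough to have continuous conserved quantities whose level curves foliate a disc containing a fixed neighborhood of the equilibrium. These need not be related to $H$ (Theorem~\ref{thm2}). The potential is an arbitrary analytic germ with a nondegenerate minimum, and the conserved quantities need not even be measurable in $h$.

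Earlier obstructions assume more about the potential or about the conserved quantity. The theorem of Ge and Marsden \cite{GM} concerns conservation of $H$ itself. Suris \cite{Suris} and McLachlan \cite{McL} studied standard-like maps with integrals of a prescribed form. Moser \cite{Moser60} proved nonintegrability near an elliptic point for certain polynomial maps. Arnaud, Massetti and Sorrentino \cite{AMS} proved rigidity for deformations of integrable twist maps by periodic potentials, and Fierobe and Tsodikovich \cite{FT} proved local rigidity near the potentials of Suris.

Backward error analysis \cite{BG,HLW} provides a formal conserved energy as a power series in $h$. This series has long been expected to diverge for anharmonic $V$; see the discussion in \cite{ANN}. Divergence alone does not settle our question. For $n=1$, near a nondegenerate \emph{maximum} of any analytic $V$, there is a nonconstant analytic conserved quantity for every $h>0$ \cite{Moser56}.

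Our main task is therefore to create regularity in $h$ where none is assumed. The Taylor coefficients of the logarithm of the Euler--Lagrange map are meromorphic in $h$. Near a minimum the relevant poles are real, and we show that the conserved quantities remove them. The maximum principle then forces the formal series to grow less than factorially, which an auxiliary proposition excludes. Potential theory in a parameter was used in normal form problems by P\'erez-Marco \cite{PM}.

Section~\ref{sec:prel} collects the preliminaries. The theorems are stated and proved in Section~\ref{sec:main}, and the auxiliary proposition is proved in Section~\ref{sec:growth}. Section~\ref{sec:noether} draws the consequence for Noether's theorem.

%-----------------------------------------

\section{PRELIMINARIES}\label{sec:prel}

Throughout, $L$ and $H$ are given by \eqref{lagr}. The potential $V$ is real analytic near $0\in\R^n$, $\nabla V(0)=0$, and $D^2V(0)$ has eigenvalues $\omega_1^2,\dots,\omega_n^2$ with $\omega_l>0$. We put $f=-\nabla V$. The dot product is extended bilinearly to $\C^n$. The letters $C,c$ denote positive constants that may change from line to line.

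\subsection{The Euler--Lagrange map}

On $\T=h\Z$ we have $q^\sigma(t)=q(t+h)$ and $q^\Delta=(q^\sigma-q)/h$, and the delta integral is $h$ times a sum. The Euler--Lagrange equation \cite{Bohner} is $q^{\Delta\Delta}=f(q^\sigma)$. For $z=(q,p)=(q,q^\Delta)$ it reads $z^\sigma=\Phi_h(z)$, where
\[
\Phi_h(q,p)=\bigl(q+hp,\ p+hf(q+hp)\bigr).
\]
This map is symplectic, fixes the origin, and is holomorphic in $(z,h)$. It satisfies $\Phi_h=\id+hX+O(h^2)$, where $X$ is the Hamiltonian vector field of $H$.

A function $E$ is \emph{conserved on $h\Z$} if $E\circ\Phi_h=E$ near the origin. Since $q=q^\sigma-hq^\Delta$, it may equally be written in the variables $(q^\sigma,q^\Delta)$ of \cite{BMT}. The reflection $p\mapsto-p$ conjugates $\Phi_h$ to $\Phi_{-h}$, so our hypotheses for small $h>0$ also hold for small $h<0$.

\subsection{The modified equation}

Write $\Phi_h^*g=g\circ\Phi_h$. The formal series
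\begin{equation}\label{log}
h\widetilde X=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}(\Phi_h^*-I)^k
\end{equation}
is a derivation. It defines the \emph{modified vector field} $\widetilde X=\sum_{j\ge0}h^jX_j$, with $X_0=X$ \cite{HLW}.

Only the terms with $k\le j$ contribute to the coefficient of $h^j$ in \eqref{log}. On a compact subset of the domain, the first $j$ iterates of $\Phi_h$ are bounded for $|h|\le c/j$. Cauchy's estimate therefore gives, on that subset,
\begin{equation}\label{apriori}
|X_j|\le (Cj)^j\qquad(j\ge1).
\end{equation}

\begin{definition}
A formal series $\sum a_j(z)h^j$ with holomorphic coefficients on an open set is \emph{subfactorial} if $\sup_K|a_j|^{1/j}=o(j)$ for every compact subset $K$.
\end{definition}

\begin{lemma}\label{closure}
Subfactorial series are stable under differentiation, composition, local inversion of maps, and solution of differential equations along compact paths on which the solution for $h=0$ exists.
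\end{lemma}

\begin{proof}
Fix $A>0$. For a subfactorial series, $|a_j|(A/J)^j\le C(j/2J)^j$ on compact sets. So its truncation at order $J$ tends to $a_0$ as $J\to\infty$, uniformly for $|h|\le A/J$. Apply the operation in question to the truncations. For large $J$ the result is holomorphic for $|h|\le A/J$, is bounded independently of $J$, and agrees with the formal result up to order $h^J$. The $J$th coefficient of the formal result is thus $O((J/A)^J)$, and $A$ is arbitrary.
\end{proof}

\subsection{Logarithms on jets}

The matrix $D\Phi_h(0)$ splits into $2\times2$ blocks with eigenvalues $e^{\pm i\theta_l(h)}$, where $\theta_l(h)=2\arcsin(h\omega_l/2)$. Each block has the form $I+hB(h)$, and $B(0)$ has the distinct eigenvalues $\pm i\omega_l$. Hence there are linear coordinates, holomorphic in $h$ near $0$, in which
\begin{equation}\label{diag}
\Phi_h(z)=\Lambda_h\bigl(z+h\,O(|z|^2)\bigr),\qquad \Lambda_h\text{ diagonal}.
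\end{equation}
We use these coordinates here and in the proofs of the two theorems. By Lemma~\ref{closure}, the change does not affect subfactoriality.

Let $\mathcal J_j$ be the algebra of power series in $z$ modulo terms of degree greater than $j$. It carries the submultiplicative norms $\|\sum c_\alpha z^\alpha\|_r=\sum|c_\alpha|r^{|\alpha|}$. The eigenvalues of $\Phi_h^*$ on $\mathcal J_j$ are the exponentials of the points of
\[
\Sigma_j(h)=\{ik\cdot\theta(h):\ k\in\Z^n,\ |k|_1\le j\}.
\]
Call $h$ \emph{$j$-resonant} if two of these points differ by a nonzero multiple of $2\pi i$. Such $h$ are isolated and nonzero. For all other small complex $h$ put
\begin{equation}\label{Mj}
M_j(h)=\frac1{2\pi i}\oint w\,e^w(e^w-\Phi_h^*)^{-1}\,dw ,
\end{equation}
where the contour encloses $\Sigma_j(h)$ and none of its translates by nonzero multiples of $2\pi i$.

By the holomorphic functional calculus, $M_j(h)$ is the only logarithm of $\Phi_h^*$ on $\mathcal J_j$ with spectrum in $\Sigma_j(h)$. It is holomorphic in $h$. At a resonant value $h_0$ it has at worst a pole, as one sees by integrating over circles whose radius is a power of $|h-h_0|$.

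Near $h=0$, $M_j$ is the principal logarithm. Let $Y_j(h)$ be the homogeneous part of degree $j$ of $M_j(h)z$. Then, as formal series in $(z,h)$,
\begin{equation}\label{sumY}
h\widetilde X=\sum_{j\ge1}Y_j(h).
\end{equation}

%-----------------------------------------

\section{MAIN RESULTS}\label{sec:main}

\begin{theorem}[rigidity of the second Euler--Lagrange equation]\label{thm1}
Let $V$ be real analytic near a nondegenerate minimum at $0\in\R^n$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are a neighborhood $B$ of $0$ in $\C^{2n}$ and, for every sufficiently small $h>0$, a holomorphic function $E_h$ on $B$ that is conserved on $h\Z$, such that $E_h\to H$ uniformly on $B$ as $h\to0$.
\item[(ii)] $V$ is quadratic.
\end{enumerate}
\end{theorem}

\begin{definition}
Let $n=1$ and let $U$ be a neighborhood of $0$ in $\R^2$. The map $\Phi_h$ is \emph{$C^0$-integrable on $U$} if there are an open set $D\supset U$ with $\Phi_h(D)=D$ and a homeomorphism $\kappa$ of $D$ onto the open unit disc such that $\kappa(0)=0$ and $|\kappa\circ\Phi_h|=|\kappa|$.
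\end{definition}

\begin{theorem}[continuous energies]\label{thm2}
Let $n=1$ and let $V$ be real analytic near a nondegenerate minimum at $0$. There is a neighborhood $U$ of the origin on which $\Phi_h$ is $C^0$-integrable for every sufficiently small $h>0$ if and only if $V$ is quadratic.
\end{theorem}

For quadratic $V$, the quantity \eqref{quad} gives what is required in both theorems. Indeed, for $V(q)=\frac12q\cdot Aq$ it equals $\frac12|p|^2+\frac12q\cdot Aq^\sigma$, and in one step these two terms change by $\mp\frac h2(p+p^\sigma)\cdot Aq^\sigma$. For the converse implications we use the following auxiliary result, proved in Section~\ref{sec:growth}.

\begin{proposition}\label{prop}
If $\widetilde X$ is subfactorial near the origin, then $V$ is quadratic.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Assume (i), and fix a small $r>0$. Let $A$ be large, let $j$ be large depending on $A$, and write $h=x/j$ with $|x|\le A$. The constants $C,c$ below do not depend on $A$ or $j$.

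\emph{Step 1: the resonances are real.}
For $|k|_1\le2j$, let $\gamma(x)=k\cdot\theta(x/j)$. This function is real on the real axis and vanishes at $0$. Its derivative is $a+O(A^2j^{-2})$, where $a=k\cdot\omega/j$ is real.

If $|\gamma(x)|\ge\pi$, then $|ax|\ge3$. Integrating $\gamma'$ vertically then gives $|\Im\gamma(x)|\ge\frac12|a\Im x|\ge|\Im x|/|x|$. So, whether or not $|\gamma(x)|\ge\pi$, we have for $x\neq0$
\begin{equation}\label{sep}
|\gamma(x)-2\pi m|\ge d:=\frac{|\Im x|}{|x|}\qquad(m\in\Z\setminus\{0\}).
\end{equation}
In particular, all $j$-resonant values with $|h|\le A/j$ are real.

\emph{Step 2: real $h$.}
Let $h\ne0$ be real and let $Z_h$ be the Hamiltonian vector field of $E_h$. It is invariant under $\Phi_h$. It vanishes at $0$, because $1$ is not an eigenvalue of $\Lambda_h$. Let $\psi_h$ be its time-$h$ map and put $R_h=\psi_h^{-1}\circ\Phi_h$.

Since $Z_h\to X$, we have $R_h=\id+o(h)$ uniformly near $0$, and $R_h(0)=0$. Testing on monomials gives, on $\mathcal J_j$,
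\[
\|R_h^*-I\|_r\le(1+o(|h|))^j-1,\qquad \|hZ_h\|_r\le Cj|h|\le CA .
\]
The first bound tends to $0$ as $j\to\infty$, uniformly for $|h|\le A/j$. The two operators commute, so $M=hZ_h+\log R_h^*$ is a logarithm of $\Phi_h^*$. Here $\log$ is the principal logarithm.

The operator $M$ preserves the filtration by degree. On each graded piece it acts as the linear vector field $hDZ_h(0)+\log DR_h(0)$, because $j\log DR_h(0)$ is small. This matrix is a logarithm of $\Lambda_h$ of size $O(h)$, so its eigenvalues are $\pm i\theta_l(h)$. Hence the spectrum of $M$ lies in $\Sigma_j(h)$, and $M=M_j(h)$ whenever $h$ is not $j$-resonant. We obtain
\begin{equation}\label{real}
\|M_j(h)\|_r\le CA\qquad(h\text{ real},\ |h|\le A/j).
\end{equation}
A meromorphic function that is bounded along the real axis has no real pole. By Step 1, $M_j$ is holomorphic on the whole disc $|h|\le A/j$.

\emph{Step 3: nonreal $h$.}
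In \eqref{Mj}, integrate over the boundary of the union of the discs of radius $d/3$ centered at the points of $\Sigma_j(h)$. This is allowed by \eqref{sep}. The contour has length at most $Cd(2j+1)^n$, and $|w|\le CA$ on it. On the contour, the diagonal operators
\[
\Lambda_h^*(e^w-\Lambda_h^*)^{-1}\quad\text{and}\quad e^w(e^w-\Lambda_h^*)^{-1}
\]
have norm at most $C/d$, for every norm $\|\cdot\|_\rho$.

By \eqref{diag}, $\Phi_h^*=(I+K)\Lambda_h^*$ with $\|K\|_\rho\le(1+C|h|\rho)^j-1$. Take $\rho=cd/A$ with $c$ small. Then the first factor in
\[
e^w-\Phi_h^*=\bigl(I-K\Lambda_h^*(e^w-\Lambda_h^*)^{-1}\bigr)(e^w-\Lambda_h^*)
\]
has an inverse of norm at most $2$. Therefore $\|M_j(h)\|_\rho\le CA(2j+1)^n$. Passing from $\rho$ to $r$ costs a factor $(r/\rho)^j$, so for large $j$
\begin{equation}\label{nonreal}
u(x):=\frac1j\log\|M_j(x/j)\|_r\le\log\frac{CA}{d}.
\end{equation}

\emph{Step 4: the maximum principle.}
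The function $u$ is subharmonic for $|x|\le A$. By \eqref{real}, $u\le1$ on the real diameter when $j$ is large. Consider either half-disc. Seen from a point with $|x|\le\sqrt A$, harmonic measure on the semicircle $x=Ae^{i\phi}$ is at most $CA^{-1/2}d\phi$. There $d=|\sin\phi|$, whose logarithm is integrable. So \eqref{nonreal} gives
\[
u(x)\le1+CA^{-1/2}\log A\le2\qquad(|x|\le\sqrt A).
\]

It follows that $|Y_j(h)|\le Ce^{-j}$ on the polydisc of radius $e^{-3}r$, for $|h|\le\sqrt A/j$ and $j\ge j_0(A)$. The finitely many other $Y_j$ are holomorphic near $h=0$. By \eqref{sumY} and Cauchy's estimate, the coefficient of $h^l$ in $h\widetilde X$ is bounded on that polydisc by
\[
C_A^{\,l+1}+C\sum_{j\ge1}e^{-j}(j/\sqrt A)^l\le C_A^{\,l+1}+C\,l!\,A^{-l/2},
\]
where $C_A$ depends on $A$. The polydisc does not depend on $A$, and $A$ is arbitrarily large. Thus $\widetilde X$ is subfactorial there, and Proposition~\ref{prop} applies.
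\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We use $\theta=\theta_1(h)$ as the parameter. Denote the coordinates of \eqref{diag} by $(\xi,\eta)$, chosen so that $\eta=\bar\xi$ at real points when $\theta$ is real. Take $\delta>0$ small, such that $\Phi=\Phi_h$ is $C^0$-integrable on $U$ for real $0<|\theta|<2\delta$. The resonant values are now real numbers $\theta_0=2\pi m/N\ne0$, with $m,N$ coprime. Steps 1 and 2 show that no $Y_j$ has a pole with $|\theta_0|\le\delta$.

\emph{Step 1: normal form across a resonance.}
We claim that for each $j\ge2$ there is an area-preserving local change of coordinates, tangent to the identity and real analytic in $(z,\theta)$ near $(0,\theta_0)$, after which
\begin{equation}\label{nf}
\Phi=T+O(|\xi|^j),\qquad T(\xi)=e^{i\Theta(|\xi|^2)}\xi .
\end{equation}
Here $\Theta$ is a real polynomial with coefficients analytic in $\theta$, and $\Theta(0)=\theta$. In such coordinates $M_{j-1}$ is the action of $i\Theta(\xi\eta)(\xi\partial_\xi-\eta\partial_\eta)$. So the claim excludes a pole at $\theta_0$.

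The claim is clear for $j=2$. Suppose it holds for $j$, and write $\xi=re^{i\phi}$. Since area is preserved,
\[
T^{-1}\circ\Phi=\id+X_G+O(r^{j+1}),
\]
where $X_G$ is the Hamiltonian field of a real homogeneous polynomial $G=r^{j+1}\sum_kG_k(\theta)e^{ik\phi}$. The term $G_0$ can be absorbed into $T$. Conjugation by the time-one map of another such polynomial $\Gamma$ replaces $G_k$ by $G_k+(1-e^{ik\theta})\Gamma_k$. For $k\ne0$ the zeros of $1-e^{ik\theta}$ are simple. Hence the induction continues provided that
\begin{equation}\label{vanish}
G_k(\theta_0)=0\qquad\text{for all }k\in N\Z\setminus\{0\}.
\end{equation}

\emph{Step 2: proof of \eqref{vanish}.}
Suppose that \eqref{vanish} fails. In polar coordinates,
\[
\Phi^N(r,\phi)=(r+r^jR,\ \phi+2\pi m+S),
\]
where $R$ and $S$ are analytic in $(r,\phi,\theta)$ and
\[
R=P(\phi)+O(r+|\theta-\theta_0|),\qquad S=N(\theta-\theta_0)+O(r).
\]
The function $P$ is a nonzero multiple of $\partial_\phi\sum_{k\in N\Z}G_k(\theta_0)e^{ik\phi}$. It is not identically zero and has mean zero, so it changes sign.

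The equation $S=0$ has a unique local solution $\theta=\vartheta(r,\phi)=\theta_0+O(r)$, which is analytic. Put
\[
R^\circ(r,\phi)=R(r,\phi,\vartheta(r,\phi))=P(\phi)+O(r).
\]
By the theorems of Weierstrass and Puiseux, the zeros of $R^\circ$ with small $r>0$ form finitely many disjoint analytic arcs $\phi=\phi_l(r)$. The function $R^\circ$ changes sign across at least one of them, say $\gamma$.

Suppose first that $\vartheta$ is constant on $\gamma$. The constant is $\theta_0$. For $\theta=\theta_0$, every small invariant circle $|\kappa|=\mathrm{const}$ then meets $\gamma$ at a fixed point of $\Phi^N$. An orientation-preserving circle homeomorphism with a fixed point has no recurrent points other than fixed ones. By Poincar\'e's recurrence theorem, $\Phi^N=\id$ near the origin. This contradicts $P\not\equiv0$.

Otherwise, choose $z_1\in\gamma$ close to the origin at which $\vartheta|_\gamma$ has nonzero derivative, and fix $\theta=\theta_1:=\vartheta(z_1)$. Near $z_1$, the function $S$ has the sign of $\theta_1-\vartheta$. It vanishes exactly on a curve transverse to $\gamma$, and along this curve $R$ has an isolated zero at $z_1$ and changes sign. So $z_1$ is an isolated fixed point of $\Phi^N$, of index $\pm1$, lying in $U\setminus\{0\}$.

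The index is invariant under topological conjugacy. In the polar coordinates of $\kappa$, the displacement of $\Phi^N$ has no radial component, so the index is $0$. This contradiction proves \eqref{vanish}.

\emph{Step 3: nonreal $\theta$.}
We need a quantitative form of Moser's convergence theorem \cite{Moser56}. Let $|\theta|=\delta$, $d=|\Im\theta|>0$ and $\lambda=e^{i\theta}$. Write $\Phi=(\lambda\xi+f_+,\lambda^{-1}\eta+f_-)$.

Since $\Phi$ has Jacobian $1$ and $\lambda$ is not a root of unity, it has a formal Birkhoff normal form \cite{SM}. That is, there are formal series $\Psi=(\xi+u_+,\eta+u_-)$, with $u_\pm$ of order at least two, and $\nu=e^{i\Theta(\xi\eta)}$, with $\Theta(0)=\theta$, such that
\[
\Phi\circ\Psi=\Psi(\nu\xi,\nu^{-1}\eta).
\]
Let $[g]_k$ be the sum of the terms $\xi^a\eta^b$ of $g$ with $a-b=k$. After composing $\Psi$ with a map $(\xi\alpha(\xi\eta),\eta\beta(\xi\eta))$, we may assume $[u_\pm]_{\pm1}=0$. Then
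\begin{equation}\label{hom}
(\nu-\lambda)\xi=[f_+\circ\Psi]_1,\qquad
(\nu^k-\lambda^{\pm1})[u_\pm]_k=[f_\pm\circ\Psi]_k\quad(k\ne\pm1).
\end{equation}

For a complex number $w$ with $|w-\lambda|\le cd$ we have $\bigl|\log|w/\lambda|\bigr|\le d/4$. Hence, for $k\ne\pm1$,
\[
\bigl|\log|w^k/\lambda^{\pm1}|\bigr|\ge|k\mp1|d-|k|d/4\ge d/2 .
\]
So $(w^k-\lambda^{\pm1})^{-1}$ is bounded by $C/d$ on this disc, uniformly in $k$.

Let $\rho=\epsilon d$, with $\epsilon$ a small constant, and suppose that $\|u_\pm\|_\rho\le\rho$ in $\mathcal J_j$. Then $\|f_\pm\circ\Psi\|_\rho\le C\rho^2$ in $\mathcal J_{j+1}$. By \eqref{hom}, $\|\nu-\lambda\|_\rho\le C\rho$ in $\mathcal J_j$. Expanding $(\nu^k-\lambda^{\pm1})^{-1}$ in powers of $\nu-\lambda$ shows that its norm in $\mathcal J_j$ is at most $C/d$. So \eqref{hom} gives
\[
\|u_\pm\|_\rho\le C\rho^2/d=C\epsilon\rho\le\rho\quad\text{in }\mathcal J_{j+1}.
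\]
By induction these bounds hold for all $j$.

For small $\epsilon$, the map $\Psi$ is therefore biholomorphic on the bidisc of radius $\rho/2$, and its image contains the bidisc of radius $\rho/4$. On the latter, the field $\Psi_*\bigl(i\Theta\,(\xi\partial_\xi-\eta\partial_\eta)\bigr)$ is bounded by $C$. It acts on $\mathcal J_j$ as $M_j$, by uniqueness of the logarithm. Hence $|Y_j|\le(C/d)^j$ on the unit bidisc.

\emph{Step 4: conclusion.}
Each $Y_j$ is holomorphic for $|\theta|\le\delta$, and $\log|\Im\theta|$ is integrable on the circle $|\theta|=\delta$. Poisson's inequality for $\log|Y_j|$ gives $|Y_j|\le C^j$ on the unit bidisc for $|\theta|\le\delta/2$. By \eqref{sumY}, $\widetilde X$ converges near the origin, and Proposition~\ref{prop} applies.
\end{proof}

Two known integrable maps show that the hypotheses cannot simply be dropped.

\begin{ex}[one time scale is not enough]
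Let $\T=\Z$ and $V(q)=q^2-\frac12\log(1+q^2)$. The extremals satisfy McMillan's recurrence $q_{k+1}+q_{k-1}=q_k/(1+q_k^2)$; cf.\ \cite{Suris}. It conserves $q^2+(q^\sigma)^2-qq^\sigma+(qq^\sigma)^2$, which has a nondegenerate minimum at the origin.
\end{ex}

\begin{ex}[the kinetic energy matters]\label{kdv}
Replace $H$ by $-\frac12\log\bigl((1-p^2)(1-q^2)\bigr)$ and $L$ by its Legendre transform. The Euler--Lagrange map becomes
\[
q^\sigma=q+\frac{hp}{1-p^2},\qquad p^\sigma=p-\frac{hq^\sigma}{1-(q^\sigma)^2},
\]
a form of the KdV map of \cite{ANN}. For every $h$ it conserves $-\frac12\log\bigl((1-p^2)(1-q^2)-hpq\bigr)$, which tends to $H$.
\end{ex}

%-----------------------------------------

\section{GROWTH OF THE MODIFIED EQUATION}\label{sec:growth}

This section proves Proposition~\ref{prop}. We rescale the potential at infinity, in the manner of Wiman--Valiron theory and of Zalcman \cite{Zalcman}, and then study a Borel transform. Borel transforms and a positivity argument were used for the H\'enon map by Gelfreich and Sauzin \cite{GS}.

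The position component $x(t)$ of a formal solution of $\dot z=\widetilde X(z)$ satisfies
\[
x(t+h)-2x(t)+x(t-h)=h^2f(x(t)).
\]
Put $h=2\pi i\varepsilon$ and $D=d/dt$. The equation becomes
\begin{equation}\label{mod}
\ddot x=\Bigl(\frac{\pi\varepsilon D}{\sin\pi\varepsilon D}\Bigr)^2f(x)
=f(x)+\sum_{m\ne0}\frac{(\varepsilon D)^2}{(m-\varepsilon D)^2}f(x)
=\sum_{l\ge0}\beta_l(\varepsilon D)^{2l}f(x),
\end{equation}
where $\beta_0=1$ and $\beta_l=(2l-1)\sum_{m\ne0}m^{-2l}\ge1$ for $l\ge1$.

In the variables $x$ and $v=\dot x=p+O(h)$, the modified equation has the form $\ddot x=F(x,\dot x)$. The series $F=\sum F_l\varepsilon^{2l}$ is determined recursively by
\begin{equation}\label{rec}
F=\sum_{l\ge0}\beta_l\varepsilon^{2l}(v\cdot\partial_x+F\cdot\partial_v)^{2l}f .
\end{equation}
By Lemma~\ref{closure}, $F$ is subfactorial wherever $\widetilde X$ is.

Let $\mathcal S$ be the set of entire functions $W:\C^n\to\C$ for which the series $F$ built from $f=-\nabla W$ is subfactorial on $\C^{2n}$. Let $\overline{\mathcal S}$ be its closure under locally uniform convergence. Rescaling $x$, $t$ and $\varepsilon$ shows that both sets are invariant under
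\[
W\mapsto\alpha W(z+\rho\,\cdot),\qquad z\in\C^n,\quad \alpha,\rho\in\C\setminus\{0\}.
\]

Call $W$ a \emph{model} if there are a vector $\ell\ne0$ and a number $\alpha\ne0$ such that
\[
\nabla W(\chi\ell)=\alpha\,\varphi(\chi)\,\ell\qquad(\chi\in\C),
\]
where $\varphi(\chi)=e^\chi$, or $\varphi(\chi)=\chi^N$ with an integer $N\ge2$.

\begin{lemma}\label{rescale}
If $\mathcal S$ contains a nonquadratic function $V$ that is real on $\R^n$, then $\overline{\mathcal S}$ contains a model.
\end{lemma}

\begin{proof}
If $V$ is a polynomial, its top homogeneous part $W$ lies in $\overline{\mathcal S}$. It is a model: take for $\ell$ a maximum point of $|W|$ on the real unit sphere.

Let $V$ be transcendental. Note that a nonzero multiple of $e^{\lambda\cdot w}$ is a model if $\lambda\cdot\lambda\ne0$, with $\ell=\lambda/(\lambda\cdot\lambda)$. Write $w=x+iy$, and introduce the real norm $\mathcal N(w)=|w|+2|y|$, where $|\cdot|$ is Euclidean.

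For each $k$ there is $R_k>0$ such that $|V(z)|(R_k-\mathcal N(z))^k$ attains its maximum over $\{\mathcal N\le R_k\}$ at a point $z_k$ with $\mathcal N(z_k)\ge R_k/2$. Otherwise we would have
\[
\max_{\mathcal N\le3R/4}|V|\le4^k\max_{\mathcal N\le R/2}|V|\qquad\text{for all }R,
\]
and $V$ would be a polynomial. Put
\[
\rho_k=\frac{R_k-\mathcal N(z_k)}{k},\qquad \zeta_k=\frac{z_k}{\rho_k},\qquad
W_k(w)=\frac{V(z_k+\rho_kw)}{|V(z_k)|}.
\]
Then $\mathcal N(\zeta_k)\ge k$, and for $\mathcal N(w)<k$,
\[
|W_k(w)|\le\Bigl(1-\frac{\mathcal N(\zeta_k+w)-\mathcal N(\zeta_k)}k\Bigr)^{-k}.
\]
Along a subsequence, $W_k\to W\in\overline{\mathcal S}$ with $|W(0)|=1$, and $\zeta_k/|\zeta_k|\to a+ib$. After passing to a further subsequence, one of two cases occurs.

\emph{Case 1: $|\Im\zeta_k|\to\infty$, with limiting direction $b_1$.}
Then $b=|b|b_1$, and $|W(w)|\le|e^{\lambda\cdot w}|$ for $\lambda=a-i(|b|+2)b_1$. By Liouville's theorem, $W=W(0)e^{\lambda\cdot w}$. Since $\Re(\lambda\cdot\lambda)\le1-4<0$, this is a model.

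\emph{Case 2: $\Im\zeta_k\to y_0$.}
Then $b=0$ and $|a|=1$. The function $G(w)=e^{2|y_0|-a\cdot w}W(w-iy_0)$ is real on $\R^n$. It satisfies $|G(w)|\le e^{2|y|}$, with equality at $iy_0$.

If $y_0\ne0$, the function $s\mapsto e^{2is}G(sy_0/|y_0|)$ attains its maximum modulus inside the upper half-plane. It is then a nonzero constant, which is impossible since $G$ is real. So $y_0=0$ and $W=e^{a\cdot w}G$. On $\R^n$ we have $|G|\le1=|G(0)|$, and hence $\nabla G(0)=0$.

By the three lines theorem, $g(y)=\log\sup_x|G(x+iy)|$ is convex. Since $g(y)\le2|y|$, it is $2$-Lipschitz. Let $g_\infty(y)=\lim_{s\to+\infty}g(sy)/s$.

Suppose that $a\cdot\nabla g_\infty=0$ almost everywhere. Then $g_\infty(\pm a)=0$, so $g(sa)\le0$ for all real $s$. By Liouville's theorem, $G$ is constant in the direction $a$. Therefore $\nabla W(\chi a)=G(0)e^\chi a$, and $W$ is a model.

Otherwise $g_\infty$ has, at some point $y_1$, a gradient $\eta$ with $a\cdot\eta\ne0$. By convexity, for each $s>0$,
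\[
\limsup_{k\to\infty}\bigl(g(ky_1+y)-g(ky_1)\bigr)\le\frac{g_\infty(y_1+sy)-g_\infty(y_1)}s ,
\]
and the right side tends to $\eta\cdot y$ as $s\to0$. Choose $w_k\in\R^n+iky_1$ with $|G(w_k)|\ge\frac12e^{g(ky_1)}$. The functions $G(w_k+w)/G(w_k)$ are locally uniformly bounded. Any limit is bounded by $2e^{\eta\cdot y}$, so it equals $e^{-i\eta\cdot w}$. Thus $e^{\lambda\cdot w}\in\overline{\mathcal S}$ for $\lambda=a-i\eta$, and $\Im(\lambda\cdot\lambda)=-2a\cdot\eta\ne0$.
\end{proof}

\begin{lemma}\label{nomodel}
The set $\overline{\mathcal S}$ contains no model.
\end{lemma}

\begin{proof}
Suppose that $W_k\in\mathcal S$ converge to a model $W$. We may assume $\alpha=-1$. The equation $\ddot\chi=\varphi(\chi)$ has the solution $\chi_0=\log(2/t^2)$ or $\chi_0=c_0t^{-2/(N-1)}$, with $c_0>0$. In both cases, for $t>0$,
\[
\dot\chi_0<0,\qquad \ddot\chi_0=c_1t^{-\nu},\qquad c_1>0,\quad\nu\ge2 .
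\]

On the Riemann surface of the logarithm, let
\[
\Omega=\{|\Re\log t|<10,\ |\Im\log t|<10\},\qquad t_0=\cosh10 .
\]
Let $\delta(t)$ be the radius of the largest disc in $\Omega$ centered at $t$. Then $\delta(t)\ge0.9|t|$ if $|\log t|\le7$. Moreover, $\delta$ does not decrease along the path that runs from $t$ on a circle about $0$ to the positive axis, and then along that axis to $t_0$.

For large $k$, let $x(t,\varepsilon)$ be the formal solution of \eqref{mod}, with $f=-\nabla W_k$, whose value and derivative at $t_0$ are those of $\chi_0\ell$. Its leading term $x_0$ exists near $\overline\Omega$ and tends uniformly to $\chi_0\ell$ as $k\to\infty$. Write
\[
x=x_0+\varepsilon y,\qquad f(x)=g+\varepsilon u,\qquad g=f(x_0).
\]
For $a=\sum a_j(t)\varepsilon^j$ put $\hat a(t,\zeta)=\sum a_j(t)\zeta^j/j!$. By Lemma~\ref{closure}, $\hat y$ and $\hat u$ are entire in $\zeta$, for $t$ near $\overline\Omega$. All constants below are independent of $k$.

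The transform of $\varepsilon ab$ is the convolution $\hat a*\hat b$ in $\zeta$. Hence
\[
\hat u=\sum_{r\ge1}\frac1{r!}f^{(r)}(x_0)\,\hat y^{*r},
\]
with tensor-valued convolution powers. We use $\ell^1$ norms on vectors and tensors and put $|a|_*=|a|+|\partial_ta|$. Cauchy's estimates for $f$ give
\begin{equation}\label{ubound}
|\hat u|\le C\sum_{r\ge1}|\hat y^{*r}|,\qquad |\hat u|_*\le C\sum_{r\ge1}|\hat y^{*r}|_* .
\end{equation}

By \eqref{mod}, $y=\sum_{m\in\Z}y_m$, where $y_m=\varepsilon(m-\varepsilon D)^{-2}(g+\varepsilon u)$ for $m\ne0$, and $D^2y_0=u$. On $\mathcal G=\{(t,\zeta):t\in\Omega,\ |\zeta|<\delta(t)\}$, comparison of Taylor coefficients gives $\partial_t^2\hat y_0=\hat u$ and, for $m\ne0$,
\begin{equation}\label{ym}
\hat y_m(t,\zeta)=\frac\zeta{m^2}\,g\Bigl(t+\frac\zeta m\Bigr)
+\frac1{m^2}\int_0^\zeta(\zeta-\zeta')\,\hat u\Bigl(t+\frac{\zeta-\zeta'}m,\zeta'\Bigr)d\zeta' .
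\end{equation}
Along the straight segment, the arguments of $\hat u$ stay in $\mathcal G$.

\emph{Step 1: a uniform bound on $\mathcal G$.}
Let $P(s)$ be the supremum of $|\hat y|_*$ over the points of $\mathcal G$ with $|\zeta|\le s$. Put $Q=\sum_{r\ge2}P^{*r}$. Both functions are finite and nondecreasing. At such points, \eqref{ubound} and \eqref{ym} give
\[
|\hat y_m|_*\le\frac C{m^2}\Bigl(1+\int_0^s(P+Q)\Bigr)\qquad(m\ne0).
\]
At $t_0$, the Cauchy data of $\hat y_0$ are those of $-\sum_{m\ne0}\hat y_m$. Integrate $\partial_t^2\hat y_0=\hat u$ from $t_0$ along the path described above, and apply Gronwall's inequality along that path. This gives
\[
P\le C(1+1*P+Q)\qquad\text{on }[0,t_0].
\]

The equation $\bar y=C\bigl(2+\varepsilon\bar y+\varepsilon\bar y^2/(1-\varepsilon\bar y)\bigr)$ has a convergent power series solution with nonnegative coefficients. Its transform $\bar P$ is entire and satisfies
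\[
\bar P=C\Bigl(2+1*\bar P+\sum_{r\ge2}\bar P^{*r}\Bigr).
\]
The right sides of the last two displays are continuous in $s$, and they depend monotonically on the earlier values of the unknown. Hence $P\le\bar P$. So on $\mathcal G$ we have
\[
|\hat y_m|\le\frac C{1+m^2},\qquad |\hat y^{*r}|\le b_r:=\bar P^{*r}(t_0),\qquad \sum_rb_r<\infty .
\]

\emph{Step 2: a uniform bound around $\zeta=-t$.}
Let $\tau(s)=-1+\frac14e^{is}$ and
\[
K=\{(t,s):\ 0\le s\le2\pi,\ |\log t|\le2\pi-s\}.
\]
Let $U_r(s)$ be the maximum of $|\hat y^{*r}(t,t\tau(s))|$ over those $t$ with $(t,s)\in K$. Put $U=\sum_{r\ge1}U_r$. This function is bounded for each $k$, because $\hat y$ is entire in $\zeta$.

Along the lines $mt+\zeta=\mathrm{const}$ we have $d^2\hat y_m/d\zeta^2=\hat u/m^2$ for $m\ne0$, and $d^2\hat y_0/dt^2=\hat u$ for $m=0$. The line through $(t,t\tau(s))$ contains the path
\[
\bigl(t',\,t'\tau(s')\bigr),\qquad t'=t\,\frac{m+\tau(s)}{m+\tau(s')},\qquad 0\le s'\le s .
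\]
Since $|m+\tau|\ge\frac14$, we have $|d\log t'/ds'|\le1$. So $(t',s')\in K$ whenever $(t,s)\in K$. At $s'=0$ the path lies in a fixed compact subset of $\mathcal G$, where $\hat y_m$ and its first derivatives are $O((1+m^2)^{-1})$.

Two integrations along these paths continue each $\hat y_m$ analytically to a neighborhood of $K$. The continuations have a uniformly convergent sum, which is still $\hat y$. Using \eqref{ubound}, we obtain
\begin{equation}\label{U1}
U_1(s)\le C\Bigl(1+\int_0^sU\Bigr).
\end{equation}

Now fix $(t,s)\in K$ and write $\zeta_s=t\tau(s)$. We compute $\int_0^{\zeta_s}\hat y(\zeta')\otimes\hat y^{*r}(\zeta_s-\zeta')\,d\zeta'$ along three pieces:
\begin{itemize}
\item the reflected arc $\zeta_s-\zeta_{s'}$, from $0$ to $\zeta_s-\zeta_0$;
\item the segment from $\zeta_s-\zeta_0$ to $\zeta_0$;
\item the arc $\zeta_{s'}$, from $\zeta_0$ to $\zeta_s$.
\end{itemize}
On the segment, both arguments have modulus at most $\frac34|t|$. On each arc, one argument is $\zeta_{s'}$ and the other has modulus at most $\frac12|t|$. By Step 1,
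\[
U_{r+1}(s)\le Cb_r\Bigl(1+\int_0^sU_1\Bigr)+C\int_0^sU_r .
\]
Summing over $r$ and adding \eqref{U1} gives $U(s)\le C(1+\int_0^sU)$. Hence $U\le C$.

Take $t=1$. The entire function $\hat y(1,\cdot)$ is bounded by $C$ on the circle $|\zeta+1|=\frac14$, and so also inside it. Its Taylor coefficients converge as $k\to\infty$ to those obtained from $W$. By Montel's theorem, the series $\hat y(1,\cdot)$ obtained from $W$ defines a holomorphic function on
\begin{equation}\label{domain}
\{|\zeta|<0.9\}\cup\{|\zeta+1|<\tfrac14\}.
\end{equation}

\emph{Step 3: the model is singular there.}
For $W$ the formal solution is $\chi\ell$, where $\chi=\sum\chi_l(t)\varepsilon^{2l}$ solves \eqref{mod} with $f=\varphi$. In the time variable $t_0-t$ the equation is unchanged and the initial velocity is positive. At the initial position, $\varphi$ and all its derivatives are nonnegative. By \eqref{rec}, $F$ has nonnegative Taylor coefficients at the initial point.

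Hence $\chi-\chi_0(t_0)$ and $\varphi(\chi)$ have nonnegative coefficients as series in $t_0-t$ and $\varepsilon$. For each power of $\varepsilon$ these series converge when $|t-t_0|<t_0$, since the $\chi_l$ with $l\ge1$ solve linear equations that are holomorphic there. Keeping only one term of \eqref{mod}, we find, for $0<t\le t_0$,
\[
\ddot\chi_l(t)\ge\beta_l\,\chi_0^{(2l+2)}(t)\ge c_1(2l+1)!\,t^{-2l-\nu}.
\]
For $l\ge1$ we have $\chi_l(1)=\int_1^{t_0}(t-1)\ddot\chi_l\,dt$. Restricting the integral to $[1,1+1/l]$ gives $\chi_l(1)\ge c\,(2l-1)!$.

Now $\hat y(1,\zeta)=\ell\sum_{l\ge1}\chi_l(1)\zeta^{2l-1}/(2l-1)!$. The scalar series is odd, has positive coefficients, and has a radius of convergence $\rho\in[0.9,1]$. By Pringsheim's theorem it is singular at $\rho$, and therefore at $-\rho$. This contradicts \eqref{domain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By induction from \eqref{rec}, $F_l$ is a polynomial in $v$ of degree at most $2l$, and its part of degree $2l$ is $\beta_l(v\cdot\partial_x)^{2l}f$. Since $F$ is subfactorial near the origin and $\beta_l\ge1$, Cauchy's estimate gives
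\[
|(v\cdot\partial_x)^jf(x)|^{1/j}=o(j)
\]
for even $j$, uniformly for small complex $x$ and $v$. One more Cauchy estimate in $x$ gives the same for odd $j$. So $V$ extends to an entire function, real on $\R^n$.

The $X_j$ are now entire, and \eqref{apriori} holds on every ball. On one ball about the origin we also have $|X_j|^{1/j}=o(j)$. Hadamard's three circles theorem, applied on complex lines through the origin, extends this to every ball. Hence $V\in\mathcal S$. By Lemmas~\ref{rescale} and~\ref{nomodel}, $V$ is quadratic.
\end{proof}

%-----------------------------------------

\section{AN APPLICATION: NOETHER'S THEOREM}\label{sec:noether}

Let $\tau\in\R$, and let $S$ be a skew-symmetric matrix, possibly zero, with $\nabla V(q)\cdot Sq\equiv0$. On every time scale the functional \eqref{problem} is invariant, in the sense of \cite{BMT}, under
\[
\bar t=t+\epsilon\tau,\qquad \bar q=e^{\epsilon S}q .
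\]
For $\T=\R$, Noether's constant is $\mathcal C=p\cdot Sq-\tau H$. One might hope to recover a version of it on $h\Z$ by correcting it and restricting attention to minimizers. The next result says when this is possible.

\begin{corollary}
Let $V$ be real analytic near a nondegenerate minimum at $0\in\R^n$, and let $\tau,S$ be as above. The following are equivalent.
\begin{enumerate}
\item[(i)] There are functions $\mathcal C_h$, holomorphic on a fixed complex neighborhood of the origin and converging there uniformly to $\mathcal C$ as $h\to0$, with this property. For every small $h>0$, $\mathcal C_h(q,q^\Delta)$ is constant along all local minimizers of problems \eqref{problem} on $h\Z$ that stay close to the equilibrium.
\item[(ii)] $\tau=0$ or $V$ is quadratic.
\end{enumerate}
\end{corollary}

\begin{proof}
Both steps $q\mapsto q+hp$ and $p\mapsto p+hf(q)$ preserve $p\cdot Sq$. Together with \eqref{quad}, this shows that (ii) implies (i).

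Assume (i) and $\tau\ne0$. On $\{0,h,2h\}$ the Hessian of the functional with respect to $q(h)$ is $2I/h-hD^2V(q(h))$, which is positive definite for small $h$. So any three consecutive values of an extremal near the equilibrium form a local minimizer. Hence $\mathcal C_h$ is conserved on $h\Z$. Apply Theorem~\ref{thm1} to $E_h=(p\cdot Sq-\mathcal C_h)/\tau$.
\end{proof}

%-----------------------------------------

\section{CONCLUSION AND FUTURE WORK}

For the Lagrangians \eqref{lagr} with a nondegenerate analytic well, an exact second Euler--Lagrange equation on all sufficiently fine time scales $h\Z$, in the sense of either theorem, characterizes the harmonic oscillator. For every other such well, the conservation law sought in \cite{BMT} fails on arbitrarily fine uniform time scales, even after any correction of the kinds considered here.

Both theorems assume a conserved quantity for all small $h$. They give no bound on the size of the set of exceptional step sizes for which an anharmonic well does have one. We do not know whether a sequence $h_k\to0$ would suffice. We also do not know whether, for $n\ge2$, the holomorphic energies of Theorem~\ref{thm1} can be replaced by smooth ones. Finally, Example~\ref{kdv} shows that the list of solutions is longer for general kinetic energies, and its determination is open.

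%-----------------------------------------

\end{document}
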